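# The Traveling Salesman Problem Has an Approximation Scheme if the LP Solution Has at Most $n+O(\log n)$ Non-Zero Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how hard the symmetric metric Traveling Salesman Problem is when an optimal solution of its linear relaxation, the Subtour Elimination Problem (SEP), has only $n+k$ non-zero components. We prove that a tour within a factor $1+\varepsilon$ of the optimum can be found in time $(2^kn)^{g(\varepsilon)}$. Hence there is a polynomial-time approximation scheme whenever $k=O(\log n)$, although the integrality gap approaches $4/3$ already for $k=3$. We also show that the exact problem is strongly NP-hard for $k=3$, and that the logarithmic range is best possible under the Gap Exponential Time Hypothesis.

## 1 Introduction

Let $K_n=(V,E)$ be the complete graph on $n$ nodes, with non-negative rational costs $c$ satisfying the triangle inequalities. The *Traveling Salesman Problem* (TSP) asks for a cheapest Hamiltonian tour, whose cost we denote by $\mathrm{TSP}(c)$. The *Subtour Elimination Problem* is the relaxation $\mathrm{SEP}(c):=\min\{cx \mid x\in P^n_{\rm SEP}\}$, where

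$$P^n_{\rm SEP}:=\{x\in[0,1]^E \mid x(\delta(v))=2\ \ \forall v\in V,\quad x(\delta(S))\ge 2\ \ \forall\, \emptyset\ne S\subsetneq V\}.$$

The *support graph* of $x$ has edge set $E_x:=\{e\mid x_e>0\}$, and we call $|E_x|-n$ the *surplus* of $x$.

Wolsey [19] bounded the integrality gap $\mathrm{TSP}(c)/\mathrm{SEP}(c)$ by $3/2$, and the conjectured worst case is $4/3$. The approximation ratios known for general metrics, starting with that of Karlin, Klein, and Oveis Gharan [11], are only marginally below $3/2$. Better guarantees are available when the SEP solution has special structure. Boyd and Carr [6] obtained $4/3$ for half-integer solutions built from disjoint triangles, and Jin, Klein, and Williamson [9] did so for half-integer cycle-cut solutions. Villa, Vercesi, Barta, and Mastrolilli [18] introduced the family $\mathcal F_k$ of fractional vertices of surplus $k$. They showed that it is empty for $k<3$, and that its gap is at most $4/3$ for $k\le6$.

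These results compare a tour with $\mathrm{SEP}(c)$. No such comparison can give a constant below $4/3$, since the classical instances with gap tending to $4/3$ have their optimum in $\mathcal F_3$ [3,18]. This leaves a different question open: *how well can one approximate the optimal tour itself when the SEP solution lies in $\mathcal F_k$?* We are not aware of any earlier study of it, or of a constant ratio below $4/3$ even for $\mathcal F_3$.

**Contribution and outlook.** We prove that these instances can be approximated arbitrarily well. The 1-edges of an optimal SEP solution form at most $2k$ paths, and inside any set of nodes they cost no more than a tour of that set. We use this to turn an optimal tour into a nearly optimal walk with a simple structure. Once $O_\varepsilon(k)$ explicitly known nodes are deleted, the union of the walk and the 1-edges has bounded cutwidth. A dynamic program searches over all such walks.

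The closest techniques come from reductions of Path TSP to TSP. Traub, Vygen, and Zenklusen [17] observed that either the boundary of a subproblem is cheap to repair, or much of the cost lies in a laminar family of cuts with few edges. They iterate this alternative a constant number of times, and Section 4.1 follows their idea. Li [12] performs such a refinement only in the analysis and enumerates unions of a few intervals of a reference path, as we also do. Both reductions call an approximation algorithm for the TSP inside each part and inherit its ratio, and the number of terminals enters the exponent of $n$.

Here LP optimality replaces that call, at no loss in the ratio, and Sections 4.2 and 4.3 remove $k$ from the exponent of $n$. The latter step borrows ideas from protrusion decompositions [5] and from Arora's portals [1], and it uses the rank-based method of [4].

We obtain three results.

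1. There is an approximation scheme with running time single-exponential in the surplus (Theorem 6).
2. Finding an optimal tour is strongly NP-hard even if the SEP optimum is unique and belongs to $\mathcal F_3$ (Theorem 7(i)).
3. Under standard hypotheses, the scheme extends neither to planar supports of treewidth three nor to superlogarithmic surplus (Theorem 7(ii), (iii)).

**Outline.** Section 2 collects definitions and known results. Section 3 isolates the property of the 1-edges that we need. Section 4 constructs the nearly optimal walk, and Section 5 gives the algorithm. Section 6 contains the hardness results, and Section 7 lists open questions. The proofs of the lemmas and the longer arguments are in the appendix.

## 2 Background material

### 2.1 Preliminaries from graph theory

As in [18], graphs have *nodes* and polytopes have *vertices*. Edge sets are multisets, and $+$ is their union with multiplicities. For an edge set $F$ we write:

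- $F[W]$ for its edges inside $W$;
- $F-Z$ for the graph $F[V\setminus Z]$ on the nodes $V\setminus Z$;
- $\mathrm{odd}(F)$ for its nodes of odd degree.

An edge *leaves* $S$ if exactly one of its ends is in $S$. The cost of a minimum spanning tree on a node set $T$ is $\mathrm{mst}(T)$. Recall that a tree on $T$ contains, for each $O\subseteq T$ of even size, a subset $J$ with $\mathrm{odd}(J)=O$.

**Definition 1 (Walk).** A *walk* is an edge set $F$ such that $(V,F)$ is connected and $\mathrm{odd}(F)=\emptyset$.

Shortcutting an Euler tour turns a walk into a Hamiltonian tour of no greater cost.

**Definition 2 (Cutwidth).** The *width* of an ordering of the nodes of a graph is the largest number of edges leaving a prefix. The *cutwidth* $\mathrm{cw}$ is the least width of an ordering.

**Lemma 1.**

(a) *The cutwidth of a graph is the maximum over its components. Adding an edge increases it by at most one.*

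(b) *The cutwidth does not increase when nodes or edges are deleted, or when a trail is replaced by one edge joining its ends.*

(c) *Let $S_0\subset\dots\subset S_m$. If at most $\lambda$ edges of $F$ leave each $S_j$, and $\mathrm{cw}(F[S_j\setminus S_{j-1}])\le a$ for all $j\geq1$, then $\mathrm{cw}(F[S_m\setminus S_0])\le a+2\lambda$.*

### 2.2 Preliminaries from the literature

A *1-edge* of $x$ is an edge $e$ with $x_e=1$. A *BB-move* subdivides a 1-edge into two 1-edges. It maps vertices to vertices [3] and preserves the surplus. The family $\mathcal F_3$ is generated by BB-moves from the *prism*, which consists of two triangles of value $1/2$ joined by three disjoint 1-edges [18].

**Theorem 1 (Parsimonious property [8]).** *For metric $c$, every $y\in\mathbb R^E_{\ge0}$ with $y(\delta(S))\ge2$ for all $\emptyset\neq S\subsetneq V$ satisfies $cy\ge\mathrm{SEP}(c)$.*

Two partitions of a set $B$ *connect* $B$ if their finest common coarsening is $\{B\}$.

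**Theorem 2 ([4], Theorem 3.7 of the arXiv version).** *From a list of weighted partitions of $B$, one can select at most $2^{|B|}$ with the following property. For every partition $\sigma$, if some listed partition connects $B$ together with $\sigma$, then so does a selected one of no greater weight. The time needed is $2^{O(|B|)}$ times a polynomial in the size of the list.*

The *Gap Exponential Time Hypothesis* (Gap-ETH) [7,13] asserts the following for some $\delta,\gamma>0$. No algorithm distinguishes in time $2^{\gamma m}$ the satisfiable 3-CNF formulas with $m$ clauses from those in which every assignment violates at least $\delta m$ clauses.

The *$(1,2)$-instance* of a graph has cost $1$ on its edges and cost $2$ elsewhere.

**Theorem 3.**

(a) [14] *Given a graph together with a Hamiltonian path, it is NP-complete to decide whether the graph has a Hamiltonian cycle.*

(b) [2,15,16] *There are $\varepsilon_0,\gamma_0>0$ such that approximating $(1,2)$-instances on $N$ nodes within $1+\varepsilon_0$ is NP-hard and, under Gap-ETH, impossible in time $2^{\gamma_0N}$.*

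The last assertion holds because the approximation-preserving reductions of [15,16] turn $m$ clauses into $O(m)$ nodes.

## 3 The 1-edges of an optimal solution

A *path cover* is the edge set of a family of node-disjoint paths covering $V$, where single nodes count as paths.

**Definition 3 (Locally minimal).** A path cover $P$ is *locally minimal* if $c(P[W])\le c(F)$ for every $W\subseteq V$ and every edge set $F$ inside $W$ such that $(W,F)$ is connected and $\mathrm{odd}(F)=\emptyset$.

**Lemma 2.** *Let $x$ be an optimal SEP solution of surplus at most $k$ that is not a tour. Then its 1-edges form a locally minimal path cover with at most $2k$ paths.*

Our algorithm uses nothing else about $x$. Throughout Sections 4 and 5, $P$ is a locally minimal path cover with $p$ paths, $\lambda$ is a positive integer, and

$$\mathrm{OPT}:=\mathrm{TSP}(c),\qquad \kappa:=2(11\lambda)^\lambda .$$

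Taking $W=V$ in Definition 3 gives $c(P)\le\mathrm{OPT}$.

## 4 From an optimal tour to a walk of small cutwidth

Fix an optimal tour $Q$ and let $G:=P+Q$, so that $c(G)\le2\,\mathrm{OPT}$. We will partition $V$, keep the edges of $Q$ between the parts, and follow $P$ inside each part. This only requires repairing connectivity and parity at the boundary of each part.

### 4.1 Cutting along moats

**Definition 4 (Piece, terminal).** A *piece* is a non-empty set $W\subseteq V$ such that $G[W]$ is connected on $W$. A node $v\in W$ is a *terminal* of $W$ if $\deg_P(v)<2$ or if $v$ is an end of an edge of $G$ leaving $W$. We write $\partial W$ for the set of terminals, and put

$$b(W):=|\{e\in G\mid e\text{ leaves }W\}|+\sum_{v\in W}(2-\deg_P(v)).$$

Thus $1\le|\partial W|\le b(W)$ and $b(V)=2p$. The next lemma says that if the terminals are expensive to connect, then many edges, measured by cost, lie in small cuts.

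**Lemma 3.** *Every piece $W$ has a laminar family $\mathcal L_W$ of subsets with the following properties. Each member contains a terminal of $W$ and is left by at most $\lambda$ edges of $G[W]$. The set $D_W$ of edges of $G[W]$ that leave some member satisfies*

$$\mathrm{mst}(\partial W)\le 4\,c(D_W)+\frac4\lambda\,c(G[W]).$$

The *children* of $W$ are the components of $(W,G[W]\setminus D_W)$. Each child is contained in or disjoint from each member of $\mathcal L_W$. Hence the edges of $G[W]$ between different children are exactly those of $D_W$.

Let $\Pi_0:=\{V\}$, and let $\Pi_{i+1}$ consist of the children of the pieces in $\Pi_i$. The edge sets $\bigcup_{W\in\Pi_i}D_W$ are disjoint for different $i$. So one of them, with index $r<\lambda$, costs at most $2\,\mathrm{OPT}/\lambda$. For this $r$, Lemma 3 gives

$$\sum_{W\in\Pi_r}\mathrm{mst}(\partial W)\le\frac{16}{\lambda}\,\mathrm{OPT}.\tag{1}$$

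**Lemma 4.** *For each $W\in\Pi_r$ there is a set $C_W$ of at most $2|\partial W|$ edges inside $W$ such that replacing every $Q[W]$ by $P[W]+C_W$ turns $Q$ into a walk $H$ with $c(H)\le(1+64/\lambda)\,\mathrm{OPT}$.*

### 4.2 Bounding the cutwidth

The family $\mathcal L_W$ may have many members, but they fall into $O(b(W))$ chains. The region swept by one chain has small cutwidth, however many terminals $W$ has. An induction over the levels $\Pi_i$ gives the following.

**Lemma 5.** *There is a set $A$ of at most $2\kappa p$ edges of $P+H$ such that $\mathrm{cw}((P+H)\setminus A)\le\kappa$.*

### 4.3 Moving the exceptional edges to portals

The set $A$ depends on the unknown tour $Q$, and guessing it would take time $n^{\Omega(p)}$. We therefore move it to a set of nodes that can be computed from $P$.

**Definition 5 (Portal, cell).** Let $\Delta:=c(P)/(\lambda\kappa p)$, and traverse each path of $P$ from one end. Its first node is a *portal*. A later node is a portal if its distance along $P$ from the preceding portal exceeds $\Delta$. A *cell* is the subpath formed by a portal and the following nodes up to, but excluding, the next portal. We write $Z$ for the set of portals.

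Every cell costs at most $\Delta$. The subpaths between consecutive portals are edge-disjoint and cost more than $\Delta$, so

$$|Z|\le p+\lambda\kappa p.\tag{2}$$

**Theorem 4.** *There is a walk $H^*$ of cost at most $(1+68/\lambda)\,\mathrm{OPT}$ such that*

1. *every node outside $Z$ has degree two in $H^*$;*
2. *$H^*[Z]$ has at most $n^2$ edges;*
3. *$\mathrm{cw}((P+H^*)-Z)\le\kappa$.*

## 5 The Portal-Sweep algorithm

The algorithm builds a walk along an ordering of $V\setminus Z$ of width at most $\kappa$. This ordering is unknown. However, each of its prefixes is left by at most $\kappa$ edges of the known graph $P-Z$, so all candidate prefixes can be listed.

**Definition 6 (State, fragment).** A *state* is a pair $(W,B)$ such that

- $W\subseteq V\setminus Z$, and at most $\kappa$ edges of $P-Z$ leave $W$;
- $Z\subseteq B\subseteq V\setminus W$ and $|B\setminus Z|\le\kappa$.

A *fragment* for $(W,B)$ is an edge set $F$ inside $W\cup B$ in which every node of $W$ has even degree and is connected to a node of $B$. An edge set $R$ *completes* $F$ if no edge of $R$ meets $W$ and $F+R$ is a walk.

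The graph $P-Z$ consists of at most $|Z|$ paths. A set $W$ is determined by the edges of $P-Z$ that leave it, together with one bit for each of these paths. Therefore there are at most $2^{|Z|}(n+1)^{2\kappa}$ states.

**Lemma 6.** *A list of fragments for $(W,B)$ can be pruned to at most $4^{|B|}$ of its members with the following property. Whenever $R$ completes a listed fragment, it also completes a retained one of no greater cost. The time needed is $2^{O(|B|)}$ times a polynomial in the size of the list and the input.*

> **Algorithm 1 (Portal-Sweep).**
>
> Input: costs $c$, a path cover $P$, an integer $\lambda$.
>
> 1. Compute $Z$ and all states. Set $\mathcal T_0:=\{\emptyset\}$.
> 2. For $t=1,\dots,n+n^2$:
>    - let $\mathcal C:=\{F+F'\mid F\in\mathcal T_{t-1},\ F'\text{ has at most two edges}\}$;
>    - for each state, list the members of $\mathcal C$ that are fragments for it, and prune this list by Lemma 6;
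>    - let $\mathcal T_t$ be the union of the pruned lists.
> 3. Shortcut the cheapest walk in $\bigcup_t\mathcal T_t$ and return it.

Running times below omit a factor polynomial in the input length.

**Theorem 5.** *If $P$ is locally minimal, Algorithm 1 returns a tour of cost at most $(1+68/\lambda)\,\mathrm{OPT}$ in time $(2^pn)^{O(\lambda\kappa)}$.*

Our main result follows.

**Theorem 6.** *Given $\varepsilon\in(0,1]$, metric costs $c$, and an optimal SEP solution with at most $n+k$ non-zero components, one can deterministically find a tour of cost at most $(1+\varepsilon)\,\mathrm{TSP}(c)$ in time*

$$(2^kn)^{g(\varepsilon)},\qquad g(\varepsilon)=(2/\varepsilon)^{O(1/\varepsilon)}.$$

*For $k=O(\log n)$ this is a polynomial-time approximation scheme.*

*Proof.* If the solution is a tour, it is optimal. Otherwise apply Theorem 5 to its 1-edges with $\lambda=\lceil68/\varepsilon\rceil$. Lemma 2 shows that they are locally minimal and that $p\le2k$. ∎

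In particular, the integrality gap $\mathrm{TSP}(c)/\mathrm{SEP}(c)$ of any such instance can be computed to any fixed precision in polynomial time.

## 6 Hardness results

All our lower bounds use one construction. Let $\Gamma$ be a graph on $N\ge3$ nodes, with two distinct marked nodes $s,t$ and a partition of its nodes into oriented paths $R_1,\dots,R_q$ of $\Gamma$.

We add $q$ *gadgets*. Each has twelve nodes, namely $a_j,u_j,a_j',u_j'$ for $j=1,2,3$. Its edges form the triangles $a_1a_2a_3$ and $a_1'a_2'a_3'$ and the paths

$$a_1u_1u_1'a_1'\qquad\text{and}\qquad a_2u_2u_3u_3'u_2'a_2'.$$

Gadget $i$ is attached by two *links*. One joins $a_3$ to the last node of $R_i$. The other joins $a_3'$ to the first node of $R_{i+1}$, with indices modulo $q$. There are now $n=N+12q$ nodes.

Let $x$ equal $1/2$ on the triangles and $1$ on the other gadget edges, on the links, and on the paths $R_i$. Let it vanish elsewhere.

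Next we define *jumps*. They join $t$ to $u_3$ in the first gadget, $u_3'$ in gadget $i<q$ to $u_3$ in gadget $i+1$, and $u_3'$ in the last gadget to $s$. Let $\Gamma^+$ consist of $E_x$, the edges of $\Gamma$, and the jumps. For an integer $M\ge2$, set

$$c_e:=\begin{cases}M&\text{if }e\in E_x,\\ M+1&\text{if }e\in\Gamma^+\setminus E_x,\\ 2M&\text{otherwise.}\end{cases}$$

These costs lie in $[M,2M]$, so they are metric. We call the edges outside $\Gamma^+$ *expensive*. A tour with $h$ expensive edges costs between $M(n+h)$ and $M(n+h)+n$.

**Lemma 7.** *The point $x$ is the unique optimal SEP solution. It belongs to $\mathcal F_{3q}$, and its support graph is planar of treewidth three.*

The SEP solution uses all the links, whereas parity makes it costly for a tour to use any of them.

**Lemma 8.**

(a) *If a tour has $h$ expensive edges, then its edges in $\Gamma$ form a path cover of $\Gamma$ with at most $h+1$ paths. If $h=0$, they form a Hamiltonian $s$–$t$ path.*

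(b) *A cover of $\Gamma$ by $\pi$ paths yields a tour with at most $\pi+1$ expensive edges. A Hamiltonian $s$–$t$ path yields a tour with none.*

**Theorem 7.**

(i) *Computing $\mathrm{TSP}(c)$ is strongly NP-hard on instances whose SEP optimum is unique and belongs to $\mathcal F_3$.*

(ii) *For some $\varepsilon>0$, it is NP-hard to find a $(1+\varepsilon)$-approximate tour on instances whose SEP optimum is unique, is half-integer, and has a planar support graph of treewidth three.*

(iii) *Under Gap-ETH, the following holds for some $\varepsilon>0$ and every function $\varphi$ with $\varphi(n)/\log n\to\infty$. No polynomial-time algorithm finds a $(1+\varepsilon)$-approximate tour given $c$ and an optimal vertex of surplus at most $\varphi(n)$.*

By (i), there is no fully polynomial approximation scheme for $\mathcal F_3$ unless P = NP.

## 7 Conclusion

The family $\mathcal F_3$ contains the worst known instances for the integrality gap, and it is NP-hard to solve exactly. Nevertheless it admits an approximation scheme, and so do all instances up to logarithmic surplus. Under Gap-ETH this is where such schemes stop.

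Theorem 5 also applies without an LP. Let $T$ be a minimum spanning tree with $\ell$ leaves. If $F$ is connected on $W$, then $(T\setminus T[W])+F$ is connected, so $c(T[W])\le c(F)$. Deleting the edges at nodes of degree at least three therefore leaves a locally minimal path cover with at most $3\ell$ paths. Thus metrics having a minimum spanning tree with $O(\log n)$ leaves also admit an approximation scheme.

Our algorithm is far from practical, and we have not determined whether the exponent of $n$ can be made independent of $\varepsilon$. It would also be interesting to know the correct dependence on the surplus for asymmetric costs, where our parity repairs are not available.

## Appendix A. Auxiliary proofs

We begin with the short proofs. The longer arguments follow in separate subsections.

*Proof of Lemma 1.* For (a), order the components one after another, and note that a new edge adds at most one to each prefix. For (b), keep the ordering. A prefix that separates the ends of a trail is left by an edge of that trail.

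For (c), concatenate optimal orderings of the sets $S_j\setminus S_{j-1}$. Consider a prefix that ends inside $S_j\setminus S_{j-1}$. An edge leaving it either lies inside $S_j\setminus S_{j-1}$, or leaves $S_{j-1}$, or leaves $S_j$. ∎

*Proof of Lemma 2.* Let $P$ be the set of 1-edges. Each node meets at most two of them. A cycle of 1-edges on a set $S$ would give $x(\delta(S))=0$, so $S=V$ and $x$ would be a tour. Hence $P$ is a path cover, with $p=n-|P|$ paths.

The number of fractional edges is $m=|E_x|-|P|\le k+p$. Each end of a non-trivial path meets at least two fractional edges, and a one-node path meets at least three. Thus $3p\le2m\le2k+2p$, that is, $p\le2k$.

Let $W$ and $F$ be as in Definition 3. Identifying edge sets with their characteristic vectors, put $y:=x-P[W]+F\ge0$. If a set $S$ separates two nodes of $W$, then at least two edges of $F$ leave $S$. Otherwise $y(\delta(S))=x(\delta(S))\ge2$. Theorem 1 gives $cy\ge cx$, which is $c(F)\ge c(P[W])$. ∎

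*Proof of Lemma 4.* Fix $W\in\Pi_r$ and a minimum spanning tree $T$ on $\partial W$. In both $P[W]$ and $Q[W]$, every component contains a terminal and every node of odd degree is a terminal. Indeed, the components are paths whose ends are terminals, except when $Q[W]=Q$, in which case the claim is immediate.

Consequently $Q[W]+T$ is connected on $W$, and some $J\subseteq T$ makes all degrees of $Q[W]+T+J$ even. Local minimality yields

$$c(P[W])\le c(Q[W])+2c(T).$$

Likewise $P[W]+T$ is connected on $W$, and some $J'\subseteq T$ gives $\mathrm{odd}(P[W]+T+J')=\mathrm{odd}(Q[W])$. Put $C_W:=T+J'$. Replacing $Q[W]$ by $P[W]+C_W$ preserves connectivity and all degree parities, and it adds at most $4\,\mathrm{mst}(\partial W)$ to the cost. Summing over $W$ and using (1) completes the proof. ∎

*Proof of Lemma 6.* Let $F$ be a fragment, and let $R$ have no edge meeting $W$. The two edge sets can only meet at nodes of $B$. Hence $F+R$ is a walk if and only if the following three conditions hold:

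- $\mathrm{odd}(F)=\mathrm{odd}(R)$;
- every node outside $W\cup B$ is connected in $R$ to a node of $B$;
- the partitions of $B$ induced by the components of $F$ and of $R$ connect $B$.

The second condition does not involve $F$. Group the fragments by $\mathrm{odd}(F)\subseteq B$. Apply Theorem 2 to each of the at most $2^{|B|}$ groups, with weights $c(F)$. ∎

### A.1 Proof of Lemma 3

We grow moats around the terminals, as in [10]. For $\rho\ge0$, join two terminals if their distance is at most $2\rho$. Call the components of this graph *$\rho$-clusters*, and let $m(\rho)$ be their number. By Kruskal's algorithm, a minimum spanning tree on $\partial W$ has exactly $m(\rho)-1$ edges of cost greater than $2\rho$. Therefore

$$\int_0^\infty(m(\rho)-1)\,d\rho=\tfrac12\,\mathrm{mst}(\partial W).\tag{3}$$

When $m(\rho)\ge2$, each $\rho$-cluster $C$ defines a *$\rho$-moat*: the set of nodes of $W$ within distance $\rho$ of some node of $C$. Moats of distinct $\rho$-clusters are disjoint, by the triangle inequality. Thus each moat contains a terminal and is a proper subset of $W$. If $\rho\le\rho'$ and $m(\rho')\ge2$, each $\rho$-moat lies inside a $\rho'$-moat. So the moats form a laminar family. Let $\mathcal L_W$ consist of those left by at most $\lambda$ edges of $G[W]$.

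For an edge $e=uv$ of $G[W]$, let $N_e(\rho)$ be the number of $\rho$-moats that $e$ leaves. Let $t$ be a terminal nearest to $u$, with $c_{uu}:=0$. Suppose that a $\rho$-moat contains $u$ but not $v$. Then $c_{ut}\le\rho$, so this moat must be that of the cluster of $t$. Hence

$$c_{ut}\le\rho<c_{vt}\le c_{ut}+c_e.$$

Such radii lie in an interval of length $c_e$, and for each radius at most one moat contains $u$. The same argument applies with $u$ and $v$ exchanged, so

$$\int_0^\infty N_e(\rho)\,d\rho\le2c_e.\tag{4}$$

Since $G[W]$ is connected, each moat in $\mathcal L_W$ is left by at least one edge, which belongs to $D_W$. Every other moat is left by more than $\lambda$ edges of $G[W]$. Counting the $\rho$-moats gives

$$m(\rho)-1\le\sum_{e\in D_W}N_e(\rho)+\frac1\lambda\sum_{e\in G[W]}N_e(\rho).$$

Integrating and using (3) and (4) proves the lemma. ∎

### A.2 Proof of Lemma 5

Let $G':=P+H$ and $f_j:=2(11\lambda)^j$. The graphs $G$ and $G'$ have the same edges between different members of $\Pi_r$. The lemma is the case $W=V$ of the following claim, since $b(V)=2p$ and $f_r\le\kappa$.

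**Claim.** *For $0\le i\le r$ and $W\in\Pi_i$, there is a set $A_W\subseteq G'[W]$ with*

$$|A_W|\le f_{r-i}\,b(W)\qquad\text{and}\qquad\mathrm{cw}(G'[W]\setminus A_W)\le f_{r-i}.$$

*Proof.* We use downward induction on $i$. For $i=r$, take $A_W:=C_W$. It has at most $2b(W)$ edges, and what remains is two copies of $P[W]$, of cutwidth at most $2$.

Now let $i<r$ and $f:=f_{r-i-1}\ge2$. Each member of $\mathcal L_W$ is a union of members of $\Pi_r$. It is therefore left by the same edges in $G[W]$ and in $G'[W]$.

*Chains and tubes.* Group the members $S\in\mathcal L_W$ by their trace $S\cap\partial W$. The traces form a laminar family of non-empty subsets of $\partial W$, so there are at most $2b(W)$ of them. Members with the same trace intersect, and hence form a chain $S_0\subset\dots\subset S_m$. We call $S_m\setminus S_0$ the *tube* of this chain and the sets $S_j\setminus S_{j-1}$ its *slabs*. A tube contains no terminal of $W$.

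Let $S\in\mathcal L_W$ lie outside this chain. We claim that

$$S\supseteq S_m,\qquad\text{or}\qquad S\cap S_m=\emptyset,\qquad\text{or}\qquad S\subseteq S_0.\tag{5}$$

If the first two alternatives fail, then $S\subset S_m$. The trace of $S$ is then a non-empty proper subset of the trace of $S_0$. So $S$ meets $S_0$ without containing it, and laminarity gives $S\subseteq S_0$.

By (5), different tubes are disjoint, and no member of $\mathcal L_W$ separates two nodes of one slab. Let the *core* be the set of nodes of $W$ in no tube. Each child of $W$ lies in the core or in one slab.

*The exceptional edges.* Let $A^0$ be the set of edges of $G[W]$ that leave the smallest or the largest member of some chain. Then $|A^0|\le4\lambda\,b(W)$. Every edge of $G'[W]$ that leaves a tube belongs to $A^0$.

So does every edge $e\in D_W$ with an end $u$ in the core. Indeed, $e$ leaves some member $S_j$ of some chain. If $u\in S_j$, then $u\in S_0$, and $e$ leaves $S_0$. If $u\notin S_j$, then $u\notin S_m$, and $e$ leaves $S_m$.

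It follows that the children $U$ in the core satisfy

$$\sum_U b(U)\le b(W)+2|A^0|\le(1+8\lambda)\,b(W).$$

Let $A_W$ be the union of $A^0$ and the sets $A_U$ of these children. Since $f\ge2$,

$$|A_W|\le\bigl(4\lambda+(1+8\lambda)f\bigr)b(W)\le11\lambda f\,b(W)=f_{r-i}\,b(W).$$

*The cutwidth.* Every component of $G'[W]\setminus A_W$ lies in a child in the core or in a tube. In the first case its cutwidth is at most $f$, by induction.

For the second case, consider a slab $S_j\setminus S_{j-1}$. No edge of $D_W$ has both ends in it, so no edge of $G$ or $G'$ joins two children in this slab. Such a child $U$ contains no terminal of $W$. Hence $b(U)$ counts only edges of $G[W]$ that leave $S_{j-1}$ or $S_j$, and $b(U)\le2\lambda$. By induction and Lemma 1(a),

$$\mathrm{cw}(G'[U])\le f+|A_U|\le(1+2\lambda)f.$$

The same bound holds for the whole slab. By Lemma 1(c), applied to $G'[W]$, the tube has cutwidth at most $(1+2\lambda)f+2\lambda\le11\lambda f=f_{r-i}$. ∎

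### A.3 Proof of Theorem 4

Take $A$ from Lemma 5 and write $A=A_P+A_H$, with $A_P\subseteq P$ and $A_H\subseteq H$. Call a cell *spoiled* if it contains an edge of $A_P$ with both ends outside $Z$. Let $Y$ be the set of non-portal nodes in spoiled cells. We modify $H$ in four steps.

1. For each $uv\in A_H$ with $u,v\notin Z$, replace $uv$ by $uz$ and $zv$, where $z$ is the portal of the cell of $u$. Each replacement costs at most $2\Delta$. The result is a walk $H_1$ with $H_1-Z\subseteq H\setminus A_H$.
2. Write an Euler tour of $H_1$ as a cyclic sequence of nodes. Delete all occurrences of nodes of $Y$, and all but one occurrence of each other node outside $Z$. Join consecutive remaining entries, omitting loops. This gives a connected graph $H_2$ on $V\setminus Y$ with even degrees, and $c(H_2)\le c(H_1)$.
3. For each spoiled cell, add the cycle that follows the cell from its portal to its last node and returns directly. Each such cycle costs at most $2\Delta$.
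4. While an edge between two portals has at least three copies, delete two of them.

The result $H^*$ is a walk with properties 1 and 2. There are at most $|A_P|$ spoiled cells, so

$$c(H^*)\le c(H)+2\Delta|A|\le c(H)+4\kappa p\,\Delta=c(H)+\frac{4c(P)}{\lambda}\le\Bigl(1+\frac{68}{\lambda}\Bigr)\mathrm{OPT}.$$

It remains to prove property 3. An edge of $P-Z$ lies within a cell, so no edge of $(P+H^*)-Z$ leaves $Y$. Inside $Y$ this graph consists of two copies of $P[Y]$, and has cutwidth at most $2\le\kappa$.

Outside $Y$, its edges from $P$ avoid $A_P$. Each of its edges from $H^*$ replaces a stretch of the Euler tour in step 2. This stretch contains no portal, because portals are never deleted. So it is a trail in $H_1-Z\subseteq H\setminus A_H$, and different edges replace edge-disjoint trails. This part of the graph therefore arises from $(P+H)\setminus A$ by the operations of Lemma 1(b), and its cutwidth is at most $\kappa$. ∎

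### A.4 Proof of Theorem 5

Each table $\mathcal T_t$ has at most $2^{|Z|}(n+1)^{2\kappa}4^{|Z|+\kappa}$ members, and there are $n+n^2$ rounds. By Lemma 6 and (2), the running time is

$$2^{O(|Z|+\kappa)}n^{O(\kappa)}\le(2^pn)^{O(\lambda\kappa)}.$$

For the cost, let $H^*$ be the walk of Theorem 4. Let $v_1,\dots,v_m$ be an ordering of $(P+H^*)-Z$ of width at most $\kappa$. For $0\le t\le m$ define:

- $W_t:=\{v_1,\dots,v_t\}$;
- $E_t$, the set of edges of $H^*$ that meet $W_t$;
- $B_t$, the union of $Z$ and the ends of edges of $E_t$ outside $W_t$.

For $t>m$, put $W_t:=V\setminus Z$ and $B_t:=Z$, and obtain $E_t$ from $E_{t-1}$ by adding one further edge of $H^*[Z]$. We stop when $E_t=H^*$, which happens for some $t\le n+n^2$.

By the bound on the width, each $(W_t,B_t)$ is a state. The sets $W_t\cup B_t$ increase with $t$ and contain all ends of edges of $E_t$. The difference $E_t\setminus E_{t-1}$ has at most two edges, and $R_t:=H^*\setminus E_t$ has no edge meeting $W_t$.

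**Claim.** *The table $\mathcal T_t$ contains an edge set $F_t$ inside $W_t\cup B_t$ such that $c(F_t)\le c(E_t)$ and $F_t+R_t$ is a walk.*

*Proof.* For $t=0$ take $F_0=\emptyset$. Given $F_{t-1}$, the set $F:=F_{t-1}+(E_t\setminus E_{t-1})$ is among the candidates of round $t$. It lies inside $W_t\cup B_t$ and costs at most $c(E_t)$. Moreover, $F+R_t=F_{t-1}+R_{t-1}$ is a walk.

Since $R_t$ avoids $W_t$, every node of $W_t$ has even degree in $F$. A path in $F+R_t$ from such a node to $Z$ uses only edges of $F$ until it first exits $W_t$, and it exits into $B_t$. Hence $F$ is a fragment for $(W_t,B_t)$, and $R_t$ completes it. Lemma 6 retains a suitable $F_t$. ∎

For the last $t$ we have $R_t=\emptyset$. So $F_t$ is a walk of cost at most $c(H^*)$, which proves the theorem. ∎

### A.5 Proofs of the hardness results

*Proof of Lemma 7.* The degree constraints are immediate. A gadget together with a 1-edge $a_3a_3'$ arises from the prism by BB-moves, and so satisfies all subtour constraints. Hence a cut that splits the gadget has value at least $1$ on its edges. If the cut does not separate $a_3$ from $a_3'$, that value is at least $2$.

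Replacing every gadget by an edge $a_3a_3'$ turns the support into a cycle. A cut that splits the nodes of this cycle crosses two of its edges, and each contributes at least $1$. Any other cut splits a gadget without separating $a_3$ from $a_3'$. Thus $x$ is feasible.

Every feasible point has total value $n$. So it costs at least $Mn$, with equality exactly when its support lies in $E_x$. Each edge of $E_x$ outside the triangles meets a node of degree two in $E_x$, and must then have value $1$. The degree constraints then force the value $1/2$ on the triangles. Hence $x$ is the unique optimum, and in particular a vertex.

The support has $(N-q)+16q=n+3q$ edges. It is obtained by gluing subdivided prisms to a cycle along single edges and deleting those edges. It is therefore planar of treewidth three. ∎

*Proof of Lemma 8.* (a) Suppose the tour uses the link at a node $a_3$. We claim that one of $a_1,a_2,a_3,u_1,u_2$ is an end of an expensive edge of the tour. Otherwise the tour contains $a_1u_1$ and $a_2u_2$, because $u_1$ and $u_2$ have degree two in $\Gamma^+$. Then exactly three of its edges leave the triangle $a_1a_2a_3$, which is impossible.

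The same holds for the primed nodes, and these sets of five nodes are pairwise disjoint. So the number of links used is at most the number of ends of expensive tour edges that lie in gadgets.

The tour edges in $\Gamma$ form a path cover of $\Gamma$. Twice its number of paths equals the number of incidences between nodes of $\Gamma$ and the other tour edges. These edges are expensive edges, links, and at most two jumps. So the count is at most $2h+2$. If $h=0$, no link is used, and the single path ends at the two jumps, that is, at $s$ and $t$.

(b) Traverse each gadget in the order

$$u_3\,u_2\,a_2\,a_3\,a_1\,u_1\,u_1'\,a_1'\,a_3'\,a_2'\,u_2'\,u_3'.$$

The jumps join these traversals into one path of $\Gamma^+$. With $\pi+1$ more edges, this path and the $\pi$ paths of $\Gamma$ form a tour. For a Hamiltonian $s$–$t$ path, the two additional edges can be taken to be jumps. ∎

*Proof of Theorem 7.* (i) Let $\Gamma_0$ be a graph with a Hamiltonian path $v_1\dots v_m$, where $m\ge3$. Put $s:=v_1$, and obtain $\Gamma$ by adding a node $t$ adjacent to $s$ and to all its neighbors. Then $\Gamma$ has a Hamiltonian $s$–$t$ path if and only if $\Gamma_0$ has a Hamiltonian cycle.

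Apply the construction with $q=1$, $R_1=s\,t\,v_2\dots v_m$, and $M=n+1$. By Lemma 7, the SEP optimum is unique and lies in $\mathcal F_3$. By Lemma 8, $\mathrm{TSP}(c)\le Mn+n$ if and only if $\Gamma_0$ has a Hamiltonian cycle. All costs are integers bounded by $2n+2$, so Theorem 3(a) gives strong NP-hardness.

(ii) Given any graph $\Gamma$, choose $s,t$ arbitrarily and let every $R_i$ be a single node. Then $q=N$ and $n=13N$. For $\varepsilon\le1/2$ put $M:=\lceil1/\varepsilon\rceil$. Let $\pi\le N$ be the least number of paths covering $\Gamma$.

Lemma 8(b) gives $\mathrm{TSP}(c)\le M(n+\pi+1+\varepsilon n)$. Hence the number $h$ of expensive edges in a $(1+\varepsilon)$-approximate tour satisfies

$$h\le(1+\varepsilon)(n+\pi+1+\varepsilon n)-n=\pi+1+O(\varepsilon N).$$

By Lemma 8(a), this tour yields a tour of the $(1,2)$-instance of $\Gamma$ of cost at most $N+h+1$. The optimum of that instance is at least $N+\pi-1$. The resulting ratio is at most $1+O(\varepsilon)+3/N$, which is below $1+\varepsilon_0$ for a small constant $\varepsilon$ and large $N$. Theorem 3(b) and Lemma 7 now give the statement.

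(iii) Fix $\varepsilon$ as in (ii), and suppose that an algorithm achieves ratio $1+\varepsilon$ in time $O(\nu^d)$ on instances with $\nu$ nodes and surplus at most $\varphi(\nu)$. Take the instance from (ii), whose optimal vertex has surplus $3N$. Put $\nu:=\lceil2^{\gamma_0N/(2d)}\rceil$, where we may assume $d\geq1$. For large $N$ we have $\nu\ge13N$ and $\varphi(\nu)\ge3N$.

Subdivide one 1-edge $uv$ by BB-moves until there are $\nu$ nodes. Make each new node a copy of $v$, at distance zero from it. This changes neither the optimal tour cost nor the cost and surplus of the vertex.

The new vertex is still optimal. Indeed, merging the copies of $v$ turns any feasible point into a vector of the same cost with all cuts at least $2$, and Theorem 1 applies to that vector.

Running the algorithm and shortcutting the copies therefore gives a $(1+\varepsilon)$-approximate tour for the instance in (ii) in time $O(2^{\gamma_0N/2})$. As shown there, this approximates the $(1,2)$-instance of $\Gamma$ within $1+\varepsilon_0$, contradicting Theorem 3(b). ∎
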